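\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[margin=30mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\dint}{\mathrm{d}}

\title{Mixing properties of nonlinear autoregressions\\ with feedback and dependent noise}
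\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Drift and small set conditions are known to carry strong mixing from a covariate process to a nonlinear autoregression, provided that the noise is i.i.d.\ and the covariates are strictly exogenous. We remove both requirements. The state space is general, and the covariates and the noise together form a stationary $\alpha$-mixing input with no prescribed dynamics. Under a drift condition, and a small set condition formulated given the past and the future of the input, we prove that there is a unique stationary causal solution. It attracts every causal solution in total variation and it is $\alpha$-mixing. We also prove an invariance principle, normalized by the standard deviation, under the optimal polynomial mixing exponent for the input. This cannot be deduced from a mixing rate for the solution: with feedback, the solution may mix arbitrarily slowly even when the input mixes arbitrarily fast and the small set condition is uniform. We apply the results to location-scale models and to Langevin algorithms.
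\end{abstract}

\section{Introduction}

Many models in econometrics and machine learning are recursions
\begin{equation}\label{recur}
X_{t+1}=f(X_t,Y_t,\eps_t),
\end{equation}
where $(Y_t)$ is a sequence of covariates or data and $(\eps_t)$ is a noise. One would like to carry out statistical inference for $X$ without committing to a model for $Y$. A natural approach is to assume only that the input is strongly mixing, and to show that the output inherits this property and the limit theorems that usually come with it.

This transfer problem has been studied in depth under \emph{strict exogeneity}, that is, when $(\eps_t)$ is i.i.d.\ and independent of the whole path of $Y$. The solution is then a Markov chain in a random environment, and two copies of it can be coupled given $Y$. In this way Lovas and Truquet \cite{LT}, extending \cite{Lovas}, bounded the $\alpha$-mixing coefficients of $(X,Y)$ under drift and small set conditions whose parameters depend on the environment. Lovas, R\'asonyi and Truquet \cite{LRT} obtained rates that are optimal up to logarithms for bounded perturbations of contractions. Hafouta \cite{Hafouta} obtained quenched rates under a random Doeblin condition.

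Strict exogeneity forbids today's shock from affecting tomorrow's covariate. This is hard to defend when the covariate is a price, an interest rate or a measure of volatility. Econometricians usually prefer \emph{sequential exogeneity}, which only asks that $\eps_t$ be independent of $(Y_s)_{s\le t}$ and $(\eps_s)_{s<t}$. Often they also want dependent errors. In both cases $X$ need not be Markov given $Y$. The results available under sequential exogeneity assume that the random maps $f(\cdot,Y_t,\eps_t)$ themselves forget the initial state, by coalescence on a finite set or by contraction. See de Jong and Woutersen \cite{JW}, Debaly and Truquet \cite{DT} and Truquet \cite{Truquet}. Such assumptions leave out a real-valued threshold model, for example.

For dependent noise, Hairer and Ohashi \cite{HO} give criteria for the uniqueness of a stationary solution. Rates of convergence were proved by Varvenne \cite{Varvenne} for Gaussian noise, and by Kuksin and Shirikyan \cite{KS} for bounded noise whose conditional law depends on the past in a regular and exponentially fading way. We are not aware of a theory based on drift and small sets for an input that is merely $\alpha$-mixing.

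We develop such a theory here. No independence is assumed within the input $(Y_t,\eps_t)$, and $f$ is only measurable. We obtain existence, uniqueness, convergence in total variation and strong mixing (Theorem \ref{thm:main}), as well as an invariance principle (Theorem \ref{thm:clt}). One feature of the exogenous theory is lost: no mixing \emph{rate} is transferred, even under sequential exogeneity and a uniform Doeblin condition (Theorem \ref{thm:norate}). So the usual route, from a coupling bound to a mixing rate and then to a central limit theorem, is not available.

A coupling proof uses the small set repeatedly until an attempt succeeds. We use it only once. This gives a Doeblin inequality between the past and the future, with an additive error controlled by the input. We then draw each conclusion from that inequality. Existence and convergence follow from the lower bound argument of Lasota and Yorke \cite{LY}. Strong mixing follows from a zero--one law, modelled on those of Berbee \cite{Berbee} and Bradley \cite{Bradley83} for stronger mixing coefficients. The invariance principle follows from a maximal inequality in the spirit of Peligrad \cite{Peligrad}, combined with Denker's uniform integrability approach \cite{Denker}. Dependence conditions made of a relative and an additive part appear in Bradley and Peligrad \cite{BP}.

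Section \ref{sec:main} states the results. Sections \ref{sec:econ} and \ref{sec:sgld} treat time series models and Langevin algorithms. The proofs of the theorems are in the appendices.

\bigskip\noindent
{\bf Notations and conventions.} For a sequence $(W_t)$ we write $W_{<t}=(W_s)_{s<t}$, and similarly $W_{\le t}$ and $W_{\ge t}$. If $W$ is stationary, we set
\[
\alpha^W(n)=\sup\{|\P(A\cap B)-\P(A)\P(B)|:\ A\in\sigma(W_{\le0}),\ B\in\sigma(W_{\ge n})\},
\]
and $W$ is $\alpha$-mixing if $\alpha^W(n)\to0$. It is totally ergodic if every positive power of the shift $T$ is ergodic. We use two standard covariance inequalities \cite[Chapter 1]{Rio}. If $U$ and $U'$ are functions of $W_{\le 0}$ and $W_{\ge n}$ respectively, then $|\cov(U,U')|\le\alpha^W(n)$ when both take values in $[0,1]$, and
\begin{equation}\label{eq:dav}
|\cov(U,U')|\le 8\,\alpha^W(n)^{1-2/r}\|U\|_r\|U'\|_r,\qquad r>2 .
\end{equation}
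The total variation norm of a signed measure is denoted by $\|\cdot\|$. Empty products equal one, and the constant $C$ may change from line to line.

\section{Main results}\label{sec:main}

Let $\X$, $\Y$ and $\mathcal E$ be Polish spaces, and let $f:\X\times\Y\times\mathcal E\to\X$ be measurable. Throughout the paper, the input
\[
\xi_t=(Y_t,\eps_t),\qquad t\in\Z,
\]
is stationary and $\alpha$-mixing. We put $Z_t=(X_t,\xi_t)$. We denote by $f_{0,m}(x)$ the value at time $m$ of the solution of \eqref{recur} started from $x$ at time $0$.

\begin{definition}
A state $X_s$ is causal if it is conditionally independent of $\xi_{\ge s}$ given $\xi_{<s}$. A solution of \eqref{recur} is causal if all its states are.
\end{definition}

Any function of $\xi_{<s}$ and of a variable independent of $\xi$ is a causal state at time $s$. If $X_s$ is causal, so are all later states.

\subsection{Transfer of strong mixing}

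\begin{assumption}\label{as:main}\
\begin{itemize}
\item[\bf A1] There are measurable functions $V:\X\to[0,\infty)$, $\ga\ge0$ and $K\ge1$ such that
\[
V(f(x,z))\le\ga(z)V(x)+K(z),\qquad x\in\X,\ z\in\Y\times\mathcal E .
\]
With $\ga_t=\ga(\xi_t)$ and $K_t=K(\xi_t)$, we have $\E\log(\ga_0+K_0)<\infty$ and $\E\log\ga_0<0$. In particular,
\[
H_t:=\sum_{j\ge1}K_{t-j}\,\ga_{t-j+1}\cdots\ga_{t-1}<\infty\quad\text{a.s.}
\]
\item[\bf A2] There are $m\ge1$, $R>0$, a probability kernel $\kappa$ from $\Y^m$ to $\X$, and a $[0,1]$-valued random variable $\eta$, measurable with respect to
\[
\G=\sigma\big(Y_t,\ t\in\Z;\ \eps_t,\ t\notin\{0,\dots,m-1\}\big),
\]
such that $\P(\eta>0,\ H_0<R)>0$ and, almost surely,
\begin{equation}\label{eq:minor}
\P\big(f_{0,m}(x)\in\cdot\mid\G\big)\ge\eta\,\kappa(Y_0,\dots,Y_{m-1};\cdot)\quad\text{for all $x$ with }V(x)\le R .
\end{equation}
\end{itemize}
\end{assumption}

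The left-hand side of \eqref{eq:minor} is computed from a fixed regular conditional law of $(\eps_0,\dots,\eps_{m-1})$ given $\G$. Our first result is the following.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:main} holds.
\begin{enumerate}
\item Equation \eqref{recur} has a causal solution $(X_t^*)_{t\in\Z}$ such that $Z_t^*=(X_t^*,\xi_t)$ is stationary. The law of $Z^*$ is unique, and $V(X_t^*)\le H_t$ almost surely.
\item For every causal initial state $X_0$, we have $\|\law(Z_{\ge n})-\law(Z^*_{\ge n})\|\to0$.
\item The process $Z^*$ is $\alpha$-mixing.
\end{enumerate}
\end{theorem}

\paragraph{Notes}
\begin{enumerate}
\item Under strict exogeneity, \eqref{eq:minor} is the small set condition of \cite{LT}, or its multi-step version. In general it says that some noise remains after the covariates have been observed, including the future ones. The division of the input into $Y$ and $\eps$ is at the user's disposal. In particular $Y$ may be void, so that the data themselves supply the noise.
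\item Since there is no transition kernel, the drift inequality is imposed pathwise, and not in the mean as in \cite{LT}. On the other hand, we only ask for $\E\log\ga_0<0$. No bound on expectations of products of the $\ga_t$ is needed.
\item In \eqref{eq:minor} it is not enough to condition on the past. Let $(\eps_t)$ be i.i.d.\ standard Gaussian, let $Y_t=\eps_{t-1}$, and consider
\[
X_{t+1}=g(X_t-Y_t)+\eps_t,
\]
where $g(w)$ is the fractional part of $w+\sqrt2$. The input is $1$-dependent and sequentially exogenous. The kernels $\mathcal N(g(x-y),1)$ satisfy a Doeblin condition uniformly in $(x,y)$. Yet $X_t-Y_t$ follows an irrational rotation, so $(X,Y)$ is not mixing for any stationary solution.
\end{enumerate}

\subsection{The invariance principle}

For a limit theorem we need rates in the assumptions.

\begin{assumption}\label{as:rate}\
\begin{itemize}
\item[\bf A3] There are $a>1$ and $s>0$ such that $\E[\ga_0^s+K_0^s]<\infty$ and
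\[
\alpha^\xi(n)+\E\big|\eta-\E[\eta\mid\xi_{\ge-n}]\big|=O(n^{-a}).
\]
\end{itemize}
\end{assumption}

The second term vanishes for large $n$ if $\eta$ involves only finitely many past inputs. It concerns the lower bound $\eta$ alone, and no continuity of the conditional law of the noise is required.

\begin{theorem}\label{thm:clt}
Suppose that Assumptions \ref{as:main} and \ref{as:rate} hold. Let $\Phi$ be a real measurable function with $\E\Phi(Z_0^*)=0$ and $\E|\Phi(Z_0^*)|^p<\infty$, where
\[
p>2\qquad\text{and}\qquad a>\frac p{p-2}.
\]
Set $\sigma_n^2=\var\big(\sum_{t=1}^n\Phi(Z_t^*)\big)$. Then exactly one of the following holds.
\begin{enumerate}
\item The sums are degenerate: $\sigma_n^2=O(n^\vartheta)$ for some $\vartheta<1$.
\item We have $\sigma_n^2=nh(n)$ with $h$ slowly varying. For every causal initial state,
\[
\Big(\frac1{\sigma_n}\sum_{t=1}^{\lfloor nu\rfloor}\Phi(Z_t)\Big)_{0\le u\le1}\ \Rightarrow\ (\mathbb B(u))_{0\le u\le 1}\quad\text{in }D[0,1],
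\]
where $\mathbb B$ is a standard Brownian motion.
\end{enumerate}
\end{theorem}

\paragraph{Notes}
\begin{enumerate}
\item For bounded $\Phi$, any $a>1$ is enough. The threshold $p/(p-2)$ cannot be lowered, even for functions of the input alone. For each smaller exponent, Davydov \cite{Davydov} constructed a stationary sequence in $L^p$ with that mixing rate whose sums have a non-Gaussian stable limit.
\item We do not prove that $h(n)$ converges, and we do not know whether it must. As explained in Section \ref{sec:ci}, confidence intervals can be built without knowing $h$. Unlike \cite{LT}, we only treat stationary inputs.
\end{enumerate}

\subsection{Ramifications}

Under strict exogeneity and a uniform Doeblin condition, one has $\alpha^{X,Y}(n)=O(\alpha^Y(\lfloor n/2\rfloor)+\varrho^n)$ for some $\varrho<1$; see \cite[Section 2]{Truquet}. With feedback, no bound of this kind exists.

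\begin{theorem}\label{thm:norate}
Let $(u_n)$ and $(v_n)$ be positive sequences tending to zero. There is a model \eqref{recur} on a compact state space with the following properties.
\begin{enumerate}
\item The noise is i.i.d.\ and the covariates are sequentially exogenous.
\item Assumption \ref{as:main} holds with $V=0$ and with constant $\ga$, $K$ and $\eta$.
\item $\alpha^\xi(n)\le u_n$ for all $n\ge2$, while $\alpha^{X^*}(n)\ge v_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

If $(u_n)$ decays fast, Theorem \ref{thm:clt} applies to this model, however slowly $(v_n)$ decays.

When a stationary solution is already given, our method needs neither a drift nor a small set. The next result applies, for instance, to any recursion in $\R^d$ with an additive noise whose conditional law given the rest of the input has an absolutely continuous part.

\begin{theorem}\label{thm:nonsing}
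Let $Z$ be a stationary causal solution of \eqref{recur}. Suppose that, for some $m\ge1$ and some probability measure $\mu$ on $\X$, the conditional law of $X_m$ given $\G\vee\sigma(X_0)$ is, with positive probability, not singular to $\mu$. Then $Z$ is $\alpha$-mixing if and only if it is totally ergodic.
\end{theorem}

\section{Applications in econometrics}\label{sec:econ}

\subsection{Location-scale models with endogenous covariates}

Consider the recursion in $\R^d$
\begin{equation}\label{eq:ls}
X_{t+1}=r(X_t,Y_t)+s(X_t,Y_t)\,\eps_t ,
\end{equation}
where the measurable functions $r$ and $s$ satisfy
\[
|r(x,y)|\le r_1(y)|x|+r_0(y),\qquad 0<s(x,y)\le s_1(y)|x|+s_0(y)
\]
for nonnegative measurable $r_0,r_1,s_0,s_1$. Assume also that for each $R$ there is a positive measurable function $\underline s_R$ with $s(x,y)\ge\underline s_R(y)$ for $|x|\le R$. Threshold and ARCH-type specifications are included. The inequality in {\bf A1} holds with $V(x)=|x|$ and
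\[
\ga_t=r_1(Y_t)+s_1(Y_t)|\eps_t|,\qquad K_t=1+r_0(Y_t)+s_0(Y_t)|\eps_t| .
\]
In this section we take $m=1$, and we assume that $\E\log(\ga_0+K_0)<\infty$ and $\E\log\ga_0<0$.

\begin{proposition}\label{prop:ls}
Suppose that the conditional law of $\eps_0$ given $\G$ has a density that is almost surely bounded away from zero on compact sets. Then Assumption \ref{as:main} holds for \eqref{eq:ls}.

Suppose moreover that this density is at least $\eta'q(\cdot)$, where $\eta'\in(0,1]$ is $\G$-measurable and $q$ is deterministic and bounded away from zero on compact sets. Then one can take $\eta=c(Y_0)\eta'$ for a measurable function $c$ with values in $(0,1]$.
\end{proposition}

\begin{proof}
Choose $R$ with $\P(H_0<R)>0$. For $|x|\le R$ and $|u|\le1$, the vector $(u-r(x,Y_0))/s(x,Y_0)$ lies in the centered ball of radius $(1+Rr_1(Y_0)+r_0(Y_0))/\underline s_R(Y_0)$. Hence, on the unit ball, the conditional density of $f_{0,1}(x)$ is at least $(Rs_1(Y_0)+s_0(Y_0))^{-d}$ times the essential infimum of the conditional density of $\eps_0$ on that centered ball. Both claims follow, with $\kappa$ the uniform law on the unit ball.
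\end{proof}

The errors may be dependent, and they may be correlated with the covariates at all leads and lags. For example, suppose that $\xi$ is a Markov chain with a positive continuous transition density. Then the conditional density of $\eps_0$ is positive and continuous, and it depends only on $(\xi_{-1},Y_0,\xi_1)$. So the proposition applies, and the condition on $\eta$ in {\bf A3} is automatic.

\subsection{Feedback through an infinite distributed lag}

We now give an example in which every shock affects all later covariates. Let $W$, $\eps$ and $\zeta$ be three independent sequences. The sequence $W$ is stationary and $\alpha$-mixing. The $\eps_t$ are i.i.d.\ with a density $q_0$ that is bounded away from zero on compact sets, and the $\zeta_t$ are i.i.d.\ standard Gaussian. Put
\begin{equation}\label{eq:lag}
Y_t=(W_t,U_t),\qquad U_t=\sum_{j\ge1}\beta_j\,\psi(\eps_{t-j})+\zeta_t ,
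\end{equation}
where $\psi$ is locally bounded, and $\psi(\eps_0)$ has mean zero and finite variance. With $\psi(z)=|z|-\E|\eps_0|$, the covariate $U_t$ is a noisy index of past volatility.

\begin{corollary}
If $0<\sum_jj\beta_j^2<\infty$, then Theorem \ref{thm:main} applies to \eqref{eq:ls}--\eqref{eq:lag}. Suppose in addition that $\ga_0+K_0$ has a finite moment of some positive order, and that $\alpha^W(n)=O(n^{-a})$ and $\beta_j=O(j^{-a-1})$ with $a>1$. Then {\bf A3} holds with exponent $a$.
\end{corollary}

\begin{proof}
Let $\Delta_t=\sum_{j\ge t}\beta_j\psi(\eps_{t-j})$ for $t\ge1$. The sequence $(U_t-\Delta_t,\eps_t)_{t\ge n}$ is independent of $(U_t,\eps_t)_{t\le0}$. Given $\eps$ and $\zeta_{\le0}$, the laws of $(U_t)_{t\ge n}$ and $(U_t-\Delta_t)_{t\ge n}$ are translates of a standard Gaussian product measure. Their total variation distance is at most $(\sum_{t\ge n}\Delta_t^2)^{1/2}$. Since $\alpha$-coefficients are subadditive over independent sequences \cite[Theorem 5.1]{Bradley05}, we get
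\[
\alpha^\xi(n)\le\alpha^W(n)+C\Big(\sum_{j\ge n}j\beta_j^2\Big)^{1/2}.
\]

The $\sigma$-field $\G$ is generated by $W$, $\zeta_{\le0}$, $(\eps_t)_{t\ne0}$ and the variables $R_j=\beta_j\psi(\eps_0)+\zeta_j$, $j\ge1$. Put $B=\sum_j\beta_j^2$ and $M=\sum_j\beta_jR_j$. By the Cameron--Martin and Bayes formulas, the conditional density of $\eps_0$ is proportional to $q_0(z)\exp(-(B\psi(z)-M)^2/(2B))$. This function has integral at most one. So the density is at least
\[
q_0(z)\,e^{-B\psi(z)^2}\,e^{-M^2/B}.
\]
Proposition \ref{prop:ls} applies with $\eta'=e^{-M^2/B}$, which is a Lipschitz function of $M$.

Finally, $R_j=U_j-\sum_{i\ne j}\beta_i\psi(\eps_{j-i})$. If $\beta_j=O(j^{-a-1})$, then $M$ differs from a function of $\xi_{\ge-n}$ by $\sum_{k>n}\psi(\eps_{-k})\sum_j\beta_j\beta_{j+k}$. The $L^2$ norm of this difference is $O(n^{-a-1/2})$.
\end{proof}

\subsection{Confidence intervals}\label{sec:ci}

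Let $\Psi$ be a function with unknown stationary mean $\bar\Psi$, and put $T_k=\sum_{t=1}^k\Psi(Z_t)$. If the second case of Theorem \ref{thm:clt} holds for $\Psi-\bar\Psi$, the continuous mapping theorem gives
\[
\frac{T_n-n\bar\Psi}{\big(n^{-1}\sum_{k=1}^n(T_k-kT_n/n)^2\big)^{1/2}}\ \Rightarrow\ \frac{\mathbb B(1)}{\big(\int_0^1(\mathbb B(u)-u\mathbb B(1))^2\,\dint u\big)^{1/2}} .
\]
This is the self-normalized statistic of Lobato \cite{Lobato}. Neither side involves $\sigma_n$. Since $X_{t+1}$ is a function of $Z_t$, one may take for $\Psi$ a forecast loss, or a coordinate of the score of a misspecified transition density.

\section{Stochastic gradient Langevin algorithm}\label{sec:sgld}

Consider the iteration in $\R^d$
\begin{equation}\label{eq:sgld}
X_{t+1}=X_t-\lambda\, G(X_t,Y_t)+\sqrt{2\lambda/\beta}\;\eps_t ,
\end{equation}
with step size $\lambda>0$ and inverse temperature $\beta>0$. As in \cite[Section 4]{LT}, assume that
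\[
\langle x,G(x,y)\rangle\ge\Delta(y)|x|^2-b(y),\qquad |G(x,y)|\le L(|x|+v(y)+1),
\]
where $b,v\ge0$ and $\Delta$ may change sign. The injected noise may now be correlated in time, and the data may react to it.

\begin{corollary}
Suppose that $\Delta(Y_0)$ is integrable, that $0<\lambda<2\,\E\Delta(Y_0)/(3L^2)$, and that $\Lambda=1+b(Y_0)+v(Y_0)+|\eps_0|$ satisfies $\E\log\Lambda<\infty$. If $\eps_0$ has a conditional density as in the first part of Proposition \ref{prop:ls}, then Theorem \ref{thm:main} applies to \eqref{eq:sgld}. If moreover $\Lambda$ has a finite moment of some positive order and the rate condition in {\bf A3} holds, then Theorem \ref{thm:clt} applies.
\end{corollary}

\begin{proof}
Expanding the square, as in \cite{LT}, gives
\[
|x-\lambda G(x,y)|^2\le g(y)|x|^2+2\lambda b(y)+3L^2\lambda^2(v(y)^2+1),\qquad g=1-2\lambda\Delta+3L^2\lambda^2 .
\]
Letting $|x|\to\infty$ shows that $g\ge0$. So \eqref{eq:sgld} has the form \eqref{eq:ls} with $r_1=\sqrt g$ and $s_1=0$. We have $K_0\le C\Lambda$, and Jensen's inequality gives $2\,\E\log\ga_0\le\log\E g(Y_0)<0$.
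\end{proof}

For the standard algorithm, with independent Gaussian noise, $\eta$ is a function of $Y_0$. A stationary data stream then needs none of the four alternative hypotheses used in \cite{LT}: a concentration inequality, $\phi$-mixing, $\psi$-mixing, or $\inf\Delta>0$.

\appendix

\section{Proof of Theorems \ref{thm:main} and \ref{thm:nonsing}}

The pair $(X_n,\xi_{\ge n})$ takes values in the Polish space $E=\X\times(\Y\times\mathcal E)^\N$, and it generates the same $\sigma$-field as $Z_{\ge n}$. We identify the events of this $\sigma$-field with Borel subsets of $E$. The pair evolves under the deterministic map
\[
\Theta(x,z_0,z_1,\dots)=(f(x,z_0),z_1,z_2,\dots).
\]
We write $\Theta\mu$ for the image of a measure $\mu$. Under {\bf A1}, we fix $c>0$ with $\E\log\ga_0<-3c$.

\subsection{A Doeblin inequality with an additive error}

Choose $\rho>0$ with $\P(\eta>0,\ H_0<R-2\rho)>0$. Let $\chi$ equal $1$ on $[0,R-2\rho]$, equal $0$ on $[R-\rho,\infty)$, and be affine in between. Put $w=\eta\,\chi(H_0)$, and define a measure $\nu$ on $E$ by
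\[
\nu(G)=\E\Big[w\int G(x,\xi_{\ge m})\,\kappa(Y_0,\dots,Y_{m-1};\dint x)\Big].
\]
Its mass is $\delta:=\E w>0$. For $n\ge m+2$, put $t=n-m$ and $k=\lfloor t/2\rfloor$, and set
\begin{equation}\label{eq:omega}
\omega(n)=\P\big(\ga_0\cdots\ga_{t-1}e^{cn}>\rho\big)+2\,\E\big|w-\E[w\mid\xi_{\ge-k}]\big|+\alpha^\xi(k).
\end{equation}
The ergodic theorem and the martingale convergence theorem show that $\omega(n)\to0$.

\begin{lemma}\label{lem:doeblin}
Let $F$ be a $[0,1]$-valued random variable, and suppose that $(F,X_0)$ is conditionally independent of $\xi_{\ge0}$ given $\xi_{<0}$. Then, for $n\ge m+2$ and every measurable $G:E\to[0,1]$,
\[
\E\big[F\,G(X_n,\xi_{\ge n})\big]\ge\E[F]\,\nu(G)-\omega(n)-\P\big(V(X_0)>e^{cn}\big).
\]
\end{lemma}

\begin{proof}
Let $\G_t$, $\eta_t$ and $w_t$ be the translates of $\G$, $\eta$ and $w$ by $t=n-m$. We have $\sigma(\xi_{<0})\subset\G_t\subset\sigma(\xi)$, so $(F,X_0)$ is conditionally independent of $\xi$ given $\G_t$. Hence $(\eps_t,\dots,\eps_{n-1})$ has the same conditional law given $\G_t\vee\sigma(F,X_0)$ as given $\G_t$. The variables $X_t$ and $\xi_{\ge n}$ are measurable with respect to $\G_t\vee\sigma(F,X_0)$. So \eqref{eq:minor} yields
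\[
\E[F\,G(X_n,\xi_{\ge n})]\ge\E\big[F\,\ind_{V(X_t)\le R}\,\eta_t\,g\big],\qquad g=\int G(x,\xi_{\ge n})\,\kappa(Y_t,\dots,Y_{n-1};\dint x).
\]
By {\bf A1}, $V(X_t)\le\ga_0\cdots\ga_{t-1}V(X_0)+H_t$. Therefore $\ind_{V(X_t)\le R}\ge\chi(H_t)$ unless $\ga_0\cdots\ga_{t-1}V(X_0)>\rho$. It follows that the last expectation is at least
\[
\E[Fw_tg]-\P\big(\ga_0\cdots\ga_{t-1}e^{cn}>\rho\big)-\P\big(V(X_0)>e^{cn}\big).
\]
Let $w'=\E[w_t\mid\xi_{\ge t-k}]$. Then $w'g$ is a $[0,1]$-valued function of $\xi_{\ge k}$, and $\E[F\mid\xi]$ is a $[0,1]$-valued function of $\xi_{<0}$. So $\E[Fw'g]\ge\E[F]\,\E[w'g]-\alpha^\xi(k)$. Replacing $w'$ by $w_t$ on both sides costs at most $2\,\E|w_t-w'|$. Finally, $\E[w_tg]=\nu(G)$ by stationarity.
\end{proof}

\subsection{Existence, uniqueness and convergence}

Let $\M$ be the set of finite measures on $E$ that are absolutely continuous with respect to $\law(X_0,\xi_{\ge0})$ for some causal $X_0$. The successor of a causal state is causal, and so is a countable mixture of causal states. Hence $\M$ is stable under $\Theta$ and under countable sums of finite total mass. It also contains every finite measure that is absolutely continuous with respect to one of its elements.

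Following \cite{LY}, call a finite measure $\lambda$ on $E$ a \emph{lower bound} if $\|(\lambda-\Theta^n\mu)^+\|\to0$ for every probability measure $\mu\in\M$.

\smallskip
\emph{Step 1: $\nu$ is a lower bound.} Let $\mu$ have density $\varphi$ with respect to $\law(X_0,\xi_{\ge0})$, with $X_0$ causal. Given $\epsilon>0$, choose a bounded nonnegative function $\varphi'$ of $(X_0,\xi_0,\dots,\xi_{j-1})$, for some $j$, such that $\E|\varphi-\varphi'|\le\epsilon$. The pair $(\varphi',X_j)$ is conditionally independent of $\xi_{\ge j}$ given $\xi_{<j}$. Apply Lemma \ref{lem:doeblin} with time origin $j$ and with $F$ proportional to $\varphi'$. This gives $\Theta^n\mu(G)\ge\nu(G)-2\epsilon-o(1)$, uniformly in $G:E\to[0,1]$, as required.

\smallskip
\emph{Step 2: loss of memory.} Let $\mu,\mu'\in\M$ be probability measures. The sequence $d_n=\|\Theta^n\mu-\Theta^n\mu'\|$ is nonincreasing. If $d_j>0$, the Jordan decomposition gives $\Theta^j\mu-\Theta^j\mu'=\frac{d_j}2(\mu_+-\mu_-)$ with probability measures $\mu_\pm\in\M$. By Step 1, $\limsup_n\|\Theta^n\mu_+-\Theta^n\mu_-\|\le2(1-\delta)$. So $\lim_nd_n\le(1-\delta)d_j$ for every $j$, and hence $d_n\to0$.

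\smallskip
\emph{Step 3: an invariant measure.} Lower bounds have mass at most one. The supremum of two lower bounds is a lower bound, and so is the limit of an increasing sequence of them. Hence there is a greatest lower bound $\lambda^*$, and $\lambda^*\ge\nu$. The measure $\Theta\lambda^*$ is a lower bound with the same mass, so $\Theta\lambda^*=\lambda^*$. Moreover $\lambda^*\ll\sum_n2^{-n}\Theta^n\mu$ for any probability measure $\mu\in\M$, so $\lambda^*\in\M$. Let $\pi$ be $\lambda^*$ normalized. By Step 2,
\begin{equation}\label{eq:conv}
\|\Theta^n\mu-\pi\|\to0\quad\text{for every probability measure }\mu\in\M .
\end{equation}
Step 1 applied to $\mu=\pi$ shows that $\nu\le\pi$.

\smallskip
\emph{Step 4: the stationary solution.} Kolmogorov's extension theorem gives a two-sided stationary solution $Z^*$ such that $(X_t^*,\xi_{\ge t})$ has law $\pi$. Its input has the prescribed law, by \eqref{eq:conv}.

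To check causality, let $X^{(n)}$ be the solution started from a fixed point at time $-n$. By \eqref{eq:conv}, for each $j$ the law of $(X^{(n)}_{-j},\xi_{\ge-j})$ tends to $\pi$ in total variation. Therefore
\[
\E[\varphi(X_0^{(n)})h(\xi)]\to\E[\varphi(X_0^*)h(\xi)]
\]
for bounded measurable $\varphi$ and $h$. This holds first when $h$ depends only on $\xi_{\ge-j}$, and then for all $h$ by approximation in $L^1$. A state $X_0$ is causal if and only if $\E[\varphi(X_0)(h(\xi)-\E[h(\xi)\mid\xi_{<0}])]=0$ for all such $\varphi$ and $h$. This identity passes to the limit, so $X^*$ is causal.

Uniqueness and part 2 of the theorem follow from \eqref{eq:conv}. Finally, $V(X_0^*)\le\ga_{-n}\cdots\ga_{-1}V(X^*_{-n})+H_0$, and the first term on the right tends to zero in probability. This proves parts 1 and 2.

\subsection{A zero--one law for strong mixing}

Let $Z$ be any stationary sequence. An \emph{$n$-table} is a matrix $(\P(A_i\cap B_j))$, where $(A_i)$ and $(B_j)$ are finite partitions measurable with respect to $Z_{<s}$ and $Z_{\ge s+n}$, for some $s$. A \emph{limit table} is a matrix that, for every $n$, is a limit of $n$-tables of the same size. For a table $\mathbf p=(p_{ij})$ with marginals $(p_{i\cdot})$ and $(p_{\cdot j})$, define its overlap by
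\[
\mathrm{ov}(\mathbf p)=\sum_{i,j}\min(p_{ij},\,p_{i\cdot}p_{\cdot j}).
\]

\begin{proposition}\label{prop:01}
Let $Z$ be stationary and totally ergodic. The infimum of $\mathrm{ov}(\mathbf p)$ over all limit tables equals one if $Z$ is $\alpha$-mixing, and equals zero otherwise.
\end{proposition}

\begin{proof}
If $Z$ is $\alpha$-mixing, every limit table is the product of its marginals, so the infimum is one. Conversely, suppose that the infimum is positive.

We first show that the shift is weakly mixing. Otherwise it has a nonconstant eigenfunction $\varphi$ of modulus one. By total ergodicity the eigenvalue is not a root of unity, so $\varphi$ is uniformly distributed on the circle. The function $\varphi$ is a multiple of each of its translates, and it can be approximated in $L^2$ by functions of finitely many coordinates. So, up to null sets, it is measurable with respect to $Z_{<s}$ and with respect to $Z_{\ge s}$, for every $s$. Cutting the circle into $\ell$ equal arcs gives a diagonal limit table with overlap $1/\ell$. This is impossible for large $\ell$.

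Weak mixing implies that, for each event $D$ and uniformly in the event $D'$,
\begin{equation}\label{eq:wm}
\frac1N\sum_{u=0}^{N-1}\big|\P(T^{-u}D\cap D')-\P(D)\P(D')\big|
\le\Big(\frac1{N^2}\sum_{u,v=0}^{N-1}\big|\cov(\ind_{T^{-u}D},\ind_{T^{-v}D})\big|\Big)^{1/2}\longrightarrow0 .
\end{equation}
To get the inequality, replace the absolute values on the left by signs and apply the Cauchy--Schwarz inequality.

Next we show that the tensor product of two limit tables $\mathbf p$ and $\mathbf p'$ is a limit table. Fix $n$. Approximate $\mathbf p$ by the table of partitions $(A_i)$ and $(B_j)$ measurable with respect to $Z_{<0}$ and $Z_{\ge n}$. For $N\ge n$, approximate $\mathbf p'$ by the table of partitions $(A'_k)$ and $(B'_l)$ measurable with respect to $Z_{<0}$ and $Z_{\ge2N}$. For $0\le u<N$, the partitions
\[
(T^{-u}A_i\cap A'_k)_{i,k}\qquad\text{and}\qquad(T^{-u}B_j\cap B'_l)_{j,l}
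\]
are measurable with respect to $Z_{<u}$ and $Z_{\ge u+n}$, so they define an $n$-table. Apply \eqref{eq:wm} to $D=A_i\cap B_j$ and $D'=A'_k\cap B'_l$, and sum over the finitely many indices. For large $N$, some $u$ makes this $n$-table as close as we wish to the tensor product of the two approximating tables. This proves the claim.

If $Z$ were not $\alpha$-mixing, compactness would give a $2\times2$ limit table $\mathbf p$ that is not the product of its marginals. Then $\sum_{i,j}(p_{ij}p_{i\cdot}p_{\cdot j})^{1/2}<1$. Since $\min(x,y)\le\sqrt{xy}$,
\[
\mathrm{ov}(\mathbf p^{\otimes\ell})\le\Big(\sum_{i,j}(p_{ij}p_{i\cdot}p_{\cdot j})^{1/2}\Big)^\ell\longrightarrow0,
\]
which is a contradiction.
\end{proof}

\subsection{End of the proof of Theorem \ref{thm:main}}

If $\pi(D)>0$, then $\pi(\cdot\mid D)\in\M$. So \eqref{eq:conv} shows that $Z^*$ is mixing in the sense of ergodic theory. In particular it is totally ergodic.

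For $s<0$, the vector $(X_s^*,\dots,X_0^*)$ is a function of $X_s^*$ and $\xi_{<0}$. Causality therefore implies that $X^*_{\le0}$ is conditionally independent of $\xi_{\ge0}$ given $\xi_{<0}$. Put
\[
\omega^*(n)=\omega(n)+\P(H_0>e^{cn}).
\]
Lemma \ref{lem:doeblin} and the inequality $\nu\le\pi$ give, for $A\in\sigma(Z^*_{<0})$ and $B\in\sigma(Z^*_{\ge n})$,
\begin{equation}\label{eq:D}
\P(A\cap B)\ge\P(A)\nu(B)-\omega^*(n),\qquad\nu(B)\le\P(B).
\end{equation}
So an $n$-table with $J$ entries has overlap at least $\delta-J\omega^*(n)$. Every limit table then has overlap at least $\delta$, and Proposition \ref{prop:01} shows that $Z^*$ is $\alpha$-mixing. \qed

\subsection{Proof of Theorem \ref{thm:nonsing}}

Every $\alpha$-mixing sequence is totally ergodic, so only the converse needs proof. Consider the conditional law of $X_m$ given $\G\vee\sigma(X_0)$, and take a jointly measurable density of its absolutely continuous part with respect to $\mu$. Let $q$ be the minimum of this density and $1$. By assumption, $c_0=\E\int q\,\dint\mu$ belongs to $(0,1]$.

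Let $n\ge m$, and let $q_{n-m}$ be the translate of $q$ by $n-m$. For partitions $(A_i)$ and $(B_j)$ measurable with respect to $Z_{<0}$ and $Z_{\ge n}$, put
\[
m_{ij}=\E\Big[\ind_{A_i}\int q_{n-m}(x)\,\ind_{B_j}(x,\xi_{\ge n})\,\mu(\dint x)\Big].
\]
Then $\sum_{i,j}m_{ij}=c_0$. By causality, as in the proof of Lemma \ref{lem:doeblin}, we have $m_{ij}\le\P(A_i\cap B_j)$. Let $\lambda=\mu\otimes\law(\xi_{\ge0})$. Since $q\le1$ and $\P(A_i\mid\xi)$ is a function of $\xi_{<0}$, we also have
\[
m_{ij}\le\P(A_i)\lambda(B_j)+\alpha^\xi(n).
\]
The cells $B_j$ with $\P(B_j)<\frac{c_0}2\lambda(B_j)$ have total probability at most $c_0/2$. So the $m_{ij}$ belonging to the other cells add up to at least $c_0/2$. For those other cells,
\[
\min\big(\P(A_i\cap B_j),\,\P(A_i)\P(B_j)\big)\ge\frac{c_0}2\,m_{ij}-\alpha^\xi(n).
\]
Hence every limit table has overlap at least $c_0^2/4$, and Proposition \ref{prop:01} applies. \qed

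\section{Proof of Theorem \ref{thm:clt}}

Theorem \ref{thm:main} makes distant blocks asymptotically independent, but at an unknown rate. The error $\omega^*(n)$ in \eqref{eq:D} does have a rate, and we use it to control the tails of the sums.

\subsection{A maximal inequality}

\begin{lemma}\label{lem:max}
Let $Z$ be stationary. Suppose that, for some $\delta\in(0,1]$, $a>0$ and $C_0$, and for all $n\ge1$,
\begin{equation}\label{eq:star}
\P(A\cap B)\le(1-\delta+\P(B))\,\P(A)+C_0n^{-a},\qquad A\in\sigma(Z_{<0}),\ B\in\sigma(Z_{\ge n}).
\end{equation}
Let $\Phi(Z_0)$ be centered and in $L^p$, with $p>2$. Put
\[
S_n=\sum_{t=1}^n\Phi(Z_t),\qquad M_n=\max_{k\le n}|S_k|,\qquad\bar\sigma_n=\max_{k\le n}\|S_k\|_2,\qquad\theta=\frac{(a+1)p}{a+p}.
\]
Then for every $q>\theta$ there is a constant $C$ such that
\[
\P(M_n>x)\le C\big((\bar\sigma_n/x)^q+nx^{-\theta}\big),\qquad n\ge1,\ x>0 .
\]
\end{lemma}

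\begin{proof}
Let $y\ge1$ and $\ell=\lceil y^{p/(a+p)}\rceil$. Let $\Omega_0$ be the event that the sum of $|\Phi(Z_t)|$ over every interval of at most $2\ell$ indices in $\{1,\dots,n\}$ is at most $y$. The terms not exceeding $y/(4\ell)$ contribute at most $y/2$ to such a sum. So Markov's inequality gives
\[
\P(\Omega_0^c)\le\frac{2n}y\,\E\big[|\Phi(Z_0)|\ind_{|\Phi(Z_0)|>y/(4\ell)}\big]\le Cny^{-p}\ell^{p-1}\le Cny^{-\theta}.
\]
For $x>0$, let $\tau$ be the first $k$ with $|S_k|>x$, and put $A_j=\{(j-1)\ell<\tau\le\min(j\ell,n)\}$ for $j\ge1$. Suppose that the events $B_j\in\sigma(Z_t,\,t>(j+1)\ell)$ satisfy $\P(B_j)\le\delta/2$, and that $B_j=\emptyset$ when $(j+1)\ell\ge n$. There are at most $n/\ell$ nonempty $B_j$, and $\ell^{-a-1}\le y^{-\theta}$. So \eqref{eq:star} gives
\begin{equation}\label{eq:stop}
\P(\Omega_0^c)+\sum_j\P(A_j\cap B_j)\le\Big(1-\frac\delta2\Big)\P(M_n>x)+Cny^{-\theta}.
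\end{equation}
We use this inequality twice, specifying $B_j$ for $(j+1)\ell<n$.

First take $y\ge\max(1,\bar\sigma_n\sqrt{2/\delta})$, $x=3y$ and $B_j=\{|S_n-S_{(j+1)\ell}|>y\}$. Chebyshev's inequality gives $\P(B_j)\le\delta/2$. On $\Omega_0\cap A_j\cap B_j^c$ we have $|S_n|>y$. Hence \eqref{eq:stop} yields
\[
\frac\delta2\,\P(M_n>3y)\le\frac{\bar\sigma_n^2}{y^2}+Cny^{-\theta}.
\]
Put $b_n=\max(\bar\sigma_n,n^{1/\theta})$. It follows that there is $L\ge1$, independent of $n$, such that $\P(M_n>Lb_n)\le\delta/2$.

Now take $y\ge Lb_n$, any $x>0$, and $B_j=\{\max_{(j+1)\ell\le k\le n}|S_k-S_{(j+1)\ell}|>y\}$. By stationarity, $\P(B_j)\le\delta/2$. On $\Omega_0\cap A_j\cap B_j^c$ we have $M_n\le x+2y$. Hence
\[
\P(M_n>x+2y)\le\Big(1-\frac\delta2\Big)\P(M_n>x)+Cny^{-\theta}.
\]
Choose $J$ with $(1-\delta/2)^J\le2^{-q}$, and iterate $J$ times with $y=x/(2J)$. This gives
\[
\P(M_n>2x)\le2^{-q}\,\P(M_n>x)+Cnx^{-\theta},\qquad x\ge2JLb_n .
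\]
Since $q>\theta$, iterating over dyadic multiples of $2JLb_n$ gives $\P(M_n>x)\le C((b_n/x)^q+nx^{-\theta})$. After enlarging $C$, this holds for all $x>0$. Finally, $(n^{1/\theta}/x)^q\le nx^{-\theta}$ when $x\ge n^{1/\theta}$, and the lemma is trivial for smaller $x$.
\end{proof}

\subsection{Controlling the additive error}

\begin{lemma}\label{lem:rate}
Under Assumptions \ref{as:main} and \ref{as:rate}, $\omega^*(n)=O(n^{-a'})$ for every $a'\in(0,a)$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:ld}
\P(\ga_0\cdots\ga_{n-1}>e^{-3cn})+\P(H_0>e^{cn})=O(n^{-a'}).
\end{equation}
Both probabilities increase with $\ga$. So, for this purpose, we may replace $\ga$ by $\max(\ga,\epsilon)$, with $\epsilon>0$ so small that $\E\log\ga_0<-3c$ still holds. Then $\log\ga_0$ has moments of all orders. Since $a>1$, its partial sums have variance $O(n)$, by \eqref{eq:dav}. The input $\xi$ satisfies \eqref{eq:star} with $\delta=1$. Lemma \ref{lem:max}, with $p$ and $q$ large, gives for every $c'>0$
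\[
\P\Big(\max_{j\le n}\Big|\sum_{i=1}^j(\log\ga_i-\E\log\ga_0)\Big|>c'n\Big)=O(n^{-a'}).
\]
This bounds the first probability in \eqref{eq:ld}.

The same estimate holds for sums taken backwards in time, since these are differences of forward sums. Apply it with $n,2n,4n,\dots$, and apply Markov's inequality to each $K_{-j}^s$. Outside an event of probability $O(n^{-a'})$, we obtain
\[
\ga_{-j}\cdots\ga_{-1}\le e^{cn/4-3cj}\quad\text{and}\quad K_{-j}\le e^{cn/4+cj}\qquad\text{for all }j\ge1 .
\]
These inequalities imply $H_0\le Ce^{cn/2}$, which proves \eqref{eq:ld}.

It remains to bound the middle term of \eqref{eq:omega}. Let $H^{(k)}$ be the sum of the first $k$ terms of the series defining $H_0$. It is a function of $\xi_{\ge-k}$. By \eqref{eq:ld},
\[
0\le H_0-H^{(k)}=\ga_{-k}\cdots\ga_{-1}H_{-k}\le e^{-2ck}
\]
outside an event of probability $O(k^{-a'})$. The function $\chi$ is bounded and Lipschitz. So, by {\bf A3}, the $L^1$ distance between $w$ and $\E[\eta\mid\xi_{\ge-k}]\,\chi(H^{(k)})$ is $O(k^{-a'})$. The quantity $\E|w-\E[w\mid\xi_{\ge-k}]|$ is at most twice this distance.
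\end{proof}

\subsection{End of the proof of Theorem \ref{thm:clt}}

Fix $a'$ with $p/(p-2)<a'<a$. Applying \eqref{eq:D} to $B^c$ gives
\[
\P(A\cap B)\le\P(A)(1-\delta+\nu(B))+\omega^*(n)\le\P(A)(1-\delta+\P(B))+\omega^*(n).
\]
By Lemma \ref{lem:rate}, the process $Z^*$ thus satisfies \eqref{eq:star} with exponent $a'$. We use the notation of Lemma \ref{lem:max} for $Z^*$. Our choice of $a'$ means that $\theta=(a'+1)p/(a'+p)>2$. With $b_n=\max(\bar\sigma_n,n^{1/\theta})$, the lemma gives
\begin{equation}\label{eq:tail}
\P(M_n>x)\le C(b_n/x)^\theta,\qquad x>0 .
\end{equation}
In particular, $\|M_n\|_r\le Cb_n$ for a fixed $r\in(2,\theta)$.

\smallskip
\emph{The variance.} Let $i,j\le n$ and $g_n=\lceil\sqrt{b_n}\rceil$. Remove the first $\min(g_n,j)$ terms from $S_{i+j}-S_i$, and apply \eqref{eq:dav} to the rest. This gives
\[
|\E[S_i(S_{i+j}-S_i)]|\le Cb_ng_n+C\alpha^{Z^*}(g_n)^{1-2/r}b_n^2 .
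\]
Since $Z^*$ is $\alpha$-mixing, we obtain
\begin{equation}\label{eq:add}
\max_{i,j\le n}\big|\sigma_{i+j}^2-\sigma_i^2-\sigma_j^2\big|=o(b_n^2).
\end{equation}

If $\bar\sigma_n<n^{1/\theta}$ for all large $n$, we are in the first case of the theorem. Suppose therefore that $\bar\sigma_n\ge n^{1/\theta}$, that is $b_n=\bar\sigma_n$, for infinitely many $n$. Fix $\varrho\in(2^{1/\theta},\sqrt2)$. For every sufficiently large such $n$, \eqref{eq:add} gives $\bar\sigma_{2n}\ge\varrho\bar\sigma_n$, so $2n$ has the same property. By induction, $\bar\sigma_{2^jn}\ge\varrho^jn^{1/\theta}$ for all $j$. As $\bar\sigma$ is nondecreasing, it follows that $b_n=\bar\sigma_n$ for all large $n$.

Now \eqref{eq:add} shows that $\sigma_n\sim\bar\sigma_n$. Since $b_{kn}\le kb_n$, it also shows that $\sigma_{kn}^2\sim k\sigma_n^2$ for each integer $k\ge1$. Moreover $\bar\sigma_{n+1}\le\bar\sigma_n+\sigma_1$. Hence $\sigma^2_{\lfloor nu\rfloor}/\sigma_n^2\to u$ for rational $u>0$, and then for all $u>0$ by monotonicity of $\bar\sigma$. So $\sigma_n^2/n$ is slowly varying. In particular the first case does not hold.

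\smallskip
\emph{The limit.} By \eqref{eq:tail}, for $\epsilon,u>0$,
\[
\limsup_{n\to\infty}\ \frac1u\,\P\big(M_{\lceil nu\rceil+1}>\epsilon\sigma_n\big)\le C\epsilon^{-\theta}u^{\theta/2-1},
\]
and the right-hand side tends to zero with $u$. By stationarity, the processes $(S_{\lfloor nu\rfloor}/\sigma_n)_{u\le1}$ are tight and their limit points have continuous paths \cite[Theorem 15.5]{Billingsley}. Strong mixing shows that a limit point has independent increments over disjoint closed intervals. By continuity, the same holds for adjacent intervals. The $L^r$ bound shows that its value at time $u$ has mean zero and variance $u$. A continuous process with these properties is a standard Brownian motion \cite[Theorem 19.1]{Billingsley}.

This proves the convergence for $Z^*$. For a causal initial state, the law of $Z_{\ge k}$ is arbitrarily close in total variation to the stationary one when $k$ is large, by Theorem \ref{thm:main}. The first $k$ terms are negligible because $\sigma_n\to\infty$. The same limit therefore holds. \qed

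\section{Proof of Theorem \ref{thm:norate}}

We construct a slowly mixing process whose dependence is almost invisible when its past and its future are each known only up to a global sign. The input will reveal the process up to such a sign, and the state will carry the sign.

\subsection{A single scale}

\begin{lemma}\label{lem:block}
Let $N\ge2$ and $0<\vartheta\le1/4$. There is a stationary sequence $(B_t)$ with values in $\{-1,0,1\}$, having the same law as $(-B_t)$, with the following properties.
\begin{enumerate}
\item The law of $(B_{\le0},B_{\ge1})$ has a density $1+D$ with respect to the product of its marginals. Here $|D|\le4\vartheta^2$, and $D$ is odd in each of its two arguments.
\item $B_{\le0}$ and $B_{\ge3N+1}$ are independent.
\item $\alpha^B(N)\ge\vartheta^2/28$.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark each integer independently with probability $1/N$. Join consecutive marks by an edge. Give each edge $e$ an independent fair sign $U_e$, and a weight $\vartheta_e$ equal to $\vartheta$ if its length is at most $3N$ and to $0$ otherwise. Put $B_t=0$ if $t$ is not marked. Given the marks and the edge signs, let the remaining $B_t$ be independent signs with mean $\vartheta_eU_e+\vartheta_{e'}U_{e'}$, where $e$ and $e'$ are the two edges at $t$.

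Let $e$ be the edge with endpoints $i\le0<j$. Let $e^-$ and $e^+$ be the other edges at $i$ and $j$. Let $\P_0$ be the law obtained by replacing $\vartheta_e$ by $0$ in the conditional means. Under $\P_0$, the two halves $B_{\le0}$ and $B_{\ge1}$ are independent and symmetric. The true law has density
\[
(1+\vartheta_eU_eL^-)(1+\vartheta_eU_eL^+),\qquad L^-=\frac{B_i}{1+B_i\vartheta_{e^-}U_{e^-}},\qquad L^+=\frac{B_j}{1+B_j\vartheta_{e^+}U_{e^+}},
\]
with respect to $\P_0$. Averaging over the edge signs gives the density $1+D$ for $B$, where
\[
D=\vartheta_e^2\;\E_0[L^-\mid B_{\le0}]\;\E_0[L^+\mid B_{\ge1}].
\]
The weight $\vartheta_e$ depends only on the marks. The two conditional expectations are odd and bounded by $2$. Since $D$ is odd in each argument, the marginals are the same as under $\P_0$. This proves 1.

If $\vartheta_e\ne0$, then $j\le3N$. Under $\P_0$, the variable $L^+$ has mean zero given the marks, the edge signs and all $B_t$ with $t\ne j$. So $\E_0[D\mid B_{\le0},B_{\ge3N+1}]=0$, which proves 2.

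Let $F$ be the sign at the last mark not exceeding $0$, and let $F'$ be the sign at the first mark not less than $N$. Both are fair signs. Given the marks, the mean of $FF'$ is $\vartheta^2$ if these two marks are joined by an edge of length at most $3N$, and it is zero otherwise. The first situation occurs if there is a mark in $(-N,0]$, none in $(0,N)$, and one in $[N,2N)$. This has probability at least $e^{-1}(1-e^{-1})^2>1/7$. Hence $\alpha^B(N)\ge\E[FF']/4\ge\vartheta^2/28$.
\end{proof}

\subsection{The model}

Put $\vartheta_1=1/4$ and $N_0=1$. For $k\ge1$, choose first $N_k>N_{k-1}$ and then $0<\vartheta_{k+1}\le\vartheta_k/2$ such that
\[
v_{N_k}\le\vartheta_k^2/28\qquad\text{and}\qquad14\,\vartheta_{k+1}^2\le\min_{n\le3N_k}u_n .
\]
Let $B^k$, $k\ge1$, be independent sequences given by Lemma \ref{lem:block} with parameters $(N_k,\vartheta_k)$, and let $1+D_k$ be their densities. Put $B_t=(B_t^k)_{k\ge1}$, an element of the compact space $\Y=\{-1,0,1\}^\N$. Let $(s_t)$ be i.i.d.\ fair signs, independent of $B$. Define
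\[
\eps_t=s_ts_{t+1},\qquad Y_t=s_tB_t,\qquad X_t=(s_t,B_{t-1})\in\X:=\{-1,1\}\times\Y .
\]
Then \eqref{recur} holds with $f((s,b),y,\eps)=(s\eps,sy)$. The variable $\eps_t$ is a fair sign independent of $(s_{\le t},B)$, which gives property 1 of the theorem.

\smallskip
\emph{Mixing of the input.} Let $n\ge2$, $A\in\sigma(\xi_{\le0})$ and $A'\in\sigma(\xi_{\ge n})$. The event $A$ depends on $(s_{\le1},B_{\le0})$, and it is unchanged when all these variables change sign. The event $A'$ depends on $(s_{\ge2},B_{\ge n})$. Let $\E_\otimes$ be the expectation under which $(s_{\le1},B_{\le0})$ and $(s_{\ge2},B_{\ge1})$ are independent, with their true marginals. Let $k$ be the least index with $3N_k\ge n$. By part 2 of Lemma \ref{lem:block}, the factors with $l<k$ integrate out, so
\[
\P(A\cap A')=\E_\otimes\Big[\ind_A\ind_{A'}\prod_{l\ge k}(1+D_l)\Big].
\]
Changing the sign of $(s_{\le1},B_{\le0})$ shows that $\E_\otimes[\ind_A\ind_{A'}D_k]=0$. Therefore
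\[
|\P(A\cap A')-\P(A)\P(A')|\le\frac54\Big(\exp\Big(4\sum_{l>k}\vartheta_l^2\Big)-1\Big)\le14\,\vartheta_{k+1}^2\le u_n .
\]

\smallskip
\emph{The small set condition.} Changing the sign of $(s_u,B_u)$ for all $u>t$ changes the sign of $\eps_t$ and leaves the rest of the input unchanged. For $t=0$, this operation multiplies the law of $(s,B)$ by $\prod_l(1-D_l)/(1+D_l)$. This product is bounded above and below by positive constants, and by stationarity the same holds for every $t$. Hence, with $m=2$, each of the four values of $(\eps_0,\eps_1)$ has conditional probability at least some constant $\eta>0$ given $\G$.

From the initial state $(s,b)$, the values $\eps_0=s$ and $\eps_1=1$ lead to $X_2=(1,Y_1)$. So \eqref{eq:minor} holds on all of $\X$, with $\kappa$ the Dirac mass at $(1,Y_1)$. Taking $V=0$, $\ga=1/2$, $K=1$ and $R=3$ gives property 2.

\smallskip
\emph{Slow mixing of the state.} The change $(s,B)\mapsto(-s,-B)$ preserves the law and fixes $\xi$. So $s_0$ is independent of $\xi$, and $X_0=(s_0,\,s_0\eps_{-1}Y_{-1})$ is causal. Thus $X$ is the stationary causal solution of Theorem \ref{thm:main}. It contains each $B^k$ as a coordinate, up to a shift by one step. Hence
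\[
\alpha^{X}(N_k)\ge\vartheta_k^2/28\ge v_{N_k},\qquad k\ge1 .
\]
This completes the proof of property 3. \qed

\end{document}
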